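\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}{Assumption}

\title{$L^2$ hypocoercivity, singular observables and the limits of exponential concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the boundedness of the observable can be relaxed in the concentration inequality implied by $L^2$ hypocoercivity. Consider a hypocoercive kinetic Langevin diffusion whose potential has a bounded Hessian, and observables of $d\geqslant 2$ position coordinates. We prove that a Bernstein inequality holds in weak $L^{3d/2}$, and that exponential concentration fails for every radially decreasing singularity outside this class. For $p<3d/2$ we find exactly which moments of the stationary time average are finite for all $L^p$ observables. The time average of $1/|y|$, $y\in\R^3$, exceeds its mean by a fixed amount with probability of order $t^{-9}$. For randomized Hamiltonian Monte Carlo, an arbitrarily weak singularity can destroy exponential concentration.
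\end{abstract}

\section{Introduction}

This note compares what is known about time averages of reversible diffusions with what is true for their kinetic counterparts. Monmarch\'e \cite{M} and Birrell and Rey-Bellet \cite{BRB} showed that Wu's Feynman--Kac argument \cite{Wu00} works in the modified norm of Dolbeault, Mouhot and Schmeiser \cite{DMS}. Thus $L^2$ hypocoercivity gives a Bernstein inequality for every \emph{bounded} observable. Huang and Li \cite{HL} weakened the assumption on the process, again for bounded observables; see also \cite{Zhu}. For reversible diffusions boundedness is far from necessary: Gao, Guillin and Wu \cite[Theorem 3.5]{GGW} showed that a Sobolev inequality suffices to treat singular observables, and in dimension $d\geqslant 3$ this allows singularities in $L^{d/2}$. For kinetic diffusions, growth at infinity can be handled with Lyapunov functions \cite{Wu01,FS}. Which local singularities can a hypocoercive process tolerate?

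We answer this for the kinetic Langevin diffusion, the first example of \cite{M}, when the potential has a bounded Hessian and the observable depends on $d\geqslant2$ position coordinates. The critical exponent is $3d/2$. Below it, time averages may have only finitely many moments, and Theorem~\ref{ThMoments} says exactly how many, borderline cases included. The answer has two regimes, which meet at $p=(d+1)/2$. Under hypocoercivity, Theorem~\ref{ThPoly} gives the exact polynomial order of the deviation probabilities for the power singularities in either regime. Theorems~\ref{ThBernstein} and \ref{ThConverse} show that the inequality of \cite{M} extends to weak $L^{3d/2}$, and that no weaker condition on the size of the level sets is enough. In Section~\ref{SecExamples} we show that under hypocoercivity alone boundedness cannot be relaxed to any integrability condition. We also show that no process whose velocity is as regular as a Brownian motion has a critical exponent below $(3d-1)/2$.

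Several ingredients come from elsewhere. For $p>3d/2$, exponential integrability over a finite time follows from a density bound and Khasminskii's lemma, an argument which is standard for kinetic equations with singular coefficients (see for instance \cite{Zhang}). The scaling exponent $2/3$ is that of hypoelliptic regularity \cite{Bouchut} and of small balls for integrated Brownian motion \cite{KS}. The exponents of our first regime are those of the X-ray transform \cite{Drury,Christ}. The junction of the two regimes corresponds to the endpoint Strichartz estimate for free transport, whose failure was proved in \cite{BBGL}. To our knowledge, the lower bounds, the exact moment and deviation exponents, and the Bernstein inequality in the critical space are new.

\section{Statements and proofs}

Let $n\geqslant d\geqslant 2$, and let $Z_t=(X_t,V_t)\in\R^n\times\R^n$ solve
\[\dd X_t=V_t\,\dd t\,,\qquad \dd V_t=-\nabla U(X_t)\,\dd t-V_t\,\dd t+\sqrt2\,\dd B_t\,.\]

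\begin{assu}\label{AHess}
$U\in\mathcal C^2(\R^n)$, $e^{-U}$ is integrable, and the operator norm of $\nabla^2U$ is bounded by some $\kappa\geqslant1$.
\end{assu}

The probability measure $\mu\propto e^{-U(x)-|v|^2/2}$ is invariant. Let $(P_t)$ be the semigroup on $L^2(\mu)$. Its adjoint $P_t^*$ is conjugate to $P_t$ by the flip $v\mapsto-v$. Write $Y_t$ and $W_t$ for the first $d$ coordinates of $X_t$ and $V_t$. A function $f$ on $\R^d$ is also seen as a function of $(x,v)$, and we set
\[A_t(f)=\int_0^tf(Y_s)\,\dd s\,.\]
The Lebesgue measure of $F\subset\R^d$ is $|F|$, and $D_\eps=\{y\in\R^d:|y|\leqslant\eps\}$. The spaces $L^p(\R^d)$ and the weak norm $\|f\|_{p,\infty}=\sup_{a>0}a|\{|f|>a\}|^{1/p}$ refer to Lebesgue measure. By contrast $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ and the operator norm $\|\cdot\|$ refer to $L^2(\mu)$. Positive constants $c,C$ may change from line to line, and $\asymp$ means that the ratio of the two sides stays between two such constants.

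We start with two lemmas, one for the upper bounds and one for the lower bounds.

\begin{lem}\label{LemDensity}
Under Assumption~\ref{AHess}, let $t_0=(2\kappa)^{-1/2}$. There is $C=C(d,\kappa)$ such that for all Borel $F\subset\R^d$ and $t\in(0,t_0]$,
\begin{align}
\PP_\mu(Y_0\in F)&\leqslant C|F|\,,\label{EqOne}\\
\PP_\mu(Y_0\in F,\ Y_t\in F)&\leqslant C|F|^2t^{-d}\,,\label{EqTwo}\\
\sup_z\PP_z(Y_t\in F)&\leqslant C|F|\,t^{-3d/2}\,.\label{EqSup}
\end{align}
\end{lem}

\begin{proof}
Starting from $(x,v)$, we have pathwise
\begin{equation}\label{EqPath}
\begin{split}
X_s&=\xi_s-\int_0^s(1-e^{u-s})\nabla U(X_u)\,\dd u\,,\\
\xi_s&=x+(1-e^{-s})v+\sqrt2\int_0^se^{u-s}B_u\,\dd u\,.
\end{split}
\end{equation}
Replace $\xi_s$ by $\xi_s+\varphi(s)h$, where $h\in\R^d\times\{0\}$ and $\varphi\geqslant0$ is nondecreasing on $[0,t]$. The resulting change $\Delta$ in $X$ satisfies $\sup_{[0,t]}|\Delta-\varphi h|\leqslant\frac12\kappa t^2\sup_{[0,t]}|\Delta|$. Since $\kappa t^2\leqslant1/2$, we get $\sup_{[0,t]}|\Delta|\leqslant\frac43\varphi(t)|h|$, and then
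\begin{equation}\label{EqExpand}
|\Delta_t-\varphi(t)h|\leqslant\tfrac23\kappa t^2\varphi(t)|h|\leqslant\tfrac13\varphi(t)|h|\,.
\end{equation}
So the map $h\mapsto Y_t$ multiplies distances by at least $2\varphi(t)/3$. If $h$ is a standard Gaussian vector of $\R^d$ and everything else is fixed, it follows that $Y_t\in F$ with probability at most $C\varphi(t)^{-d}|F|$.

First let $h$ consist of the first $d$ coordinates of $B_t/\sqrt t$. It is independent of $(B_s-sh/\sqrt t)_{s\leqslant t}$, and corresponds to $\varphi(s)=\sqrt{2/t}\,(s-1+e^{-s})$. As $\varphi(t)\geqslant t^{3/2}/3$, this proves \eqref{EqSup}. Taking $t=t_0$ and using stationarity gives \eqref{EqOne}. Next take $h=W_0$ under $\PP_\mu$, with $\varphi(s)=1-e^{-s}$. This gives $\PP_\mu(Y_t\in F\mid X_0)\leqslant C|F|t^{-d}$, hence \eqref{EqTwo}.
\end{proof}

A particle with speed $u$ needs a time $\eps/u$ to cross $D_\eps$, and the noise does not disturb the crossing as long as $u\geqslant\eps^{1/3}$. The next lemma adds up the contributions of these speeds.

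\begin{lem}\label{LemBall}
Under Assumption~\ref{AHess}, for $t>0$ and $q\geqslant1$ there is $c>0$ such that for all small $\eps$,
\begin{equation}\label{EqBall}
\E_\mu\big[A_t(\1_{D_{4\eps}})^q\big]\geqslant c\,\eps^{d-1+q}\int_{\eps^{1/3}}^1u^{d-q}\,\dd u\,.
\end{equation}
\end{lem}

\begin{proof}
Write $A_s=A_s(\1_{D_{4\eps}})$. The identity $A_t^q=q\int_0^t\1_{D_{4\eps}}(Y_s)(A_t-A_s)^{q-1}\dd s$ and stationarity give
\begin{equation}\label{EqPalm}
\E_\mu A_t^q\geqslant\frac t2\,\E_\mu\big[\1_{D_{4\eps}}(Y_0)A_{t/2}^{q-1}\big]\,.
\end{equation}
Consider initial conditions with $|Y_0|\leqslant\eps$ and $\eps^{1/3}\leqslant|W_0|\leqslant1$, whose other position and velocity coordinates lie in unit balls. The density of $\mu$ is bounded below there. Set $a=\eps/|W_0|\leqslant\eps^{2/3}$. The event $\{\sup_{s\leqslant a}|B_s|\leqslant\sqrt a\}$ has a positive probability which does not depend on $a$. On this event and for small $\eps$, \eqref{EqPath} shows that $|X_s|\leqslant3$ for $s\leqslant a$, and that
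\[|Y_s|\leqslant\eps+a|W_0|+\sqrt2\,a^{3/2}+Ca^2\leqslant4\eps\,.\]
Then $A_{t/2}\geqslant a$. So the right side of \eqref{EqPalm} is at least $c\eps^d\int_{\eps^{1/3}\leqslant|w|\leqslant1}(\eps/|w|)^{q-1}\dd w$.
\end{proof}

Define the continuous increasing function
\[q_*(p)=\begin{cases}\dfrac{(d-1)p}{d-p}&\text{if }1\leqslant p\leqslant\dfrac{d+1}2\,,\\[3mm]
\dfrac{(4d-2)p}{3d-2p}&\text{if }\dfrac{d+1}2\leqslant p<\dfrac{3d}2\,.\end{cases}\]

\begin{thm}\label{ThMoments}
Under Assumption~\ref{AHess}, let $t>0$, $1\leqslant p<3d/2$ and $1\leqslant q<\infty$. Then $\E_\mu[A_t(|f|)^q]<\infty$ for all $f\in L^p(\R^d)$ if and only if
\begin{equation}\label{EqRegion}
q\leqslant q_*(p)\qquad\text{and}\qquad(p,q)\neq\Big(\frac{d+1}2,\,d+1\Big)\,.
\end{equation}
When \eqref{EqRegion} fails, there is a compactly supported counterexample.

Moreover, if $p\neq(d+1)/2$ and $q=q_*(p)$, then $A_1$ is bounded from $L^p(\R^d)$ to $L^q(\PP_\mu)$. If also $p>1$, it is bounded between the corresponding weak spaces. These bounds depend only on $d,\kappa,p$.
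\end{thm}

In particular, for each $p<3d/2$ there is an $L^p$ observable whose time average has no exponential moment. The ambient dimension $n$ plays no role.

\begin{proof}
\emph{Necessity.} Restrict the integral in \eqref{EqBall} to $[1/2,1]$, or to $[\eps^{1/3},2\eps^{1/3}]$. This gives
\begin{equation}\label{EqBallTwo}
\E_\mu\big[A_t(\1_{D_{4\eps}})^q\big]\geqslant c\max\big(\eps^{d-1+q},\ \eps^{(4d-2+2q)/3}\big)\,.
\end{equation}
For $q=d+1$, \eqref{EqBall} gives the better bound $c\eps^{2d}\log(1/\eps)$. If \eqref{EqRegion} fails, one of these three quantities divided by $\eps^{dq/p}$ tends to infinity as $\eps\to0$. Hence there are $f_k\geqslant0$, supported in $D_1$ and of norm one in $L^p(\R^d)$, with $\|A_t(f_k)\|_{L^q(\PP_\mu)}\geqslant4^k$. The function $\sum_k2^{-k}f_k$ is a counterexample.

\emph{Sufficiency.} By stationarity it is enough to work at time $t_0$. Let $0<|F|<\infty$ and $A=A_{t_0}(\1_F)$. From \eqref{EqOne},
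\begin{equation}\label{EqR1}
\E_\mu A\leqslant C|F|\,.
\end{equation}
Next we count pairs of visits, as in the two-slice argument for Kakeya sets (see \cite{Bourgain}). If $A\geqslant a$, the set
\[\{(s,s')\in[0,t_0]^2:\ Y_s\in F,\ Y_{s'}\in F,\ |s-s'|\geqslant a/4\}\]
has area at least $A(A-a/2)\geqslant a^2/2$. By \eqref{EqTwo}, its expected area is at most $C|F|^2\int_{a/4}^\infty u^{-d}\dd u$. Since $d\geqslant2$, Markov's inequality yields
\begin{equation}\label{EqR2}
\PP_\mu(A\geqslant a)\leqslant C|F|^2a^{-d-1}\,,\qquad a>0\,.
\end{equation}
For large $a$ we use Khasminskii's argument. By \eqref{EqSup},
\[\sup_z\E_zA\leqslant\int_0^\infty\min\big(1,C|F|s^{-3d/2}\big)\,\dd s=:\frac b2\,,\qquad b=C|F|^{2/(3d)}\,.\]
Apply the strong Markov property when $A_s(\1_F)$ reaches $kb$. This shows that $\PP_\mu(A\geqslant(k+1)b)\leqslant\frac12\PP_\mu(A\geqslant kb)$, so that $\PP_\mu(A\geqslant kb)\leqslant C2^{-k}|F|^2b^{-d-1}$ for $k\geqslant1$. Using this above the level $b$ and \eqref{EqR2} below it, we obtain for every $q>d+1$
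\begin{equation}\label{EqR3}
\E_\mu A^q\leqslant C|F|^2b^{q-d-1}=C|F|^{(4d-2+2q)/(3d)}\,.
\end{equation}

Estimates \eqref{EqR1}--\eqref{EqR3} bound the weak $L^{q_*(p)}$ norm of $A_{t_0}(\1_F)$ by $C|F|^{1/p}$, for $p=1$ and for all $p\in[(d+1)/2,3d/2)$. Recall the off-diagonal Marcinkiewicz theorem \cite[Theorem 1.4.19]{Grafakos}. If a linear operator satisfies such bounds for two pairs $(p_0,q_0)$ and $(p_1,q_1)$ with $p_0\neq p_1$ and $q_0\neq q_1$, then on simple functions it is bounded between the Lorentz spaces $L^{p,s}$ and $L^{q,s}$, for all $s\in[1,\infty]$ and all $(1/p,1/q)$ in the open segment joining the points $(1/p_i,1/q_i)$.

In the coordinates $(1/p,1/q)$ each branch of $q_*$ is a segment. We take $s=\infty$ for the weak bound. For the strong bound we take $s=p$ and use $L^{q,p}\subset L^q$, which holds as $p\leqslant q$. Monotone convergence extends the bounds to all $f\geqslant0$, and the case $p=1$ is \eqref{EqOne}. This proves the second part of the theorem, and sufficiency for $p\neq(d+1)/2$. If $p=(d+1)/2$ and $q<d+1$, choose $p_0<p$ with $q_*(p_0)\geqslant q$, and note that $f\1_{|f|>1}\in L^{p_0}(\R^d)$.
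\end{proof}

To study large times we need hypocoercivity, in the following form.

\begin{assu}\label{AHypo}
There is $\tau>0$ such that $\|P_\tau g-\mu g\|_2\leqslant\frac12\|g-\mu g\|_2$ for all $g\in L^2(\mu)$.
\end{assu}

The main hypothesis of \cite{M}, with constant $\rho$, gives $\|P_t-\mu\|\leqslant\sqrt3e^{-2\rho t/3}$, so it implies Assumption~\ref{AHypo} with $\tau=2/\rho$. Under Assumption~\ref{AHess}, that hypothesis holds as soon as $e^{-U}$ satisfies a Poincar\'e inequality \cite{DMS}.

\begin{thm}\label{ThPoly}
Under Assumptions~\ref{AHess} and \ref{AHypo}, let $f(y)=|y|^{-\alpha}$ with $2/3<\alpha<d$ and $\alpha\neq2d/(d+1)$. Then for each fixed $r>0$, as $t\to\infty$,
\[\PP_\mu\Big(\frac1tA_t(f)-\mu f\geqslant r\Big)\asymp t^{1-q}\,,\qquad
q=\begin{cases}\dfrac{4d-2}{3\alpha-2}&\text{if }\alpha<\dfrac{2d}{d+1}\,,\\[3mm]
\dfrac{d-1}{\alpha-1}&\text{if }\alpha>\dfrac{2d}{d+1}\,.\end{cases}\]
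\end{thm}

\begin{proof}
Note that $q=q_*(d/\alpha)>1$. We first show that
\begin{equation}\label{EqTail}
\PP_\mu(A_1(f)\geqslant a)\asymp a^{-q}\,,\qquad a\geqslant1\,.
\end{equation}
Since $f$ is in weak $L^{d/\alpha}$, the upper bound is contained in Theorem~\ref{ThMoments}.

For the lower bound, let $(\beta,\gamma)=(2/3,(4d-2)/3)$ and $I=(d+1,\infty)$ in the first case. Let $(\beta,\gamma)=(1,d-1)$ and $I=(1,d+1)$ in the second. In both cases $q=\gamma/(\alpha-\beta)$. Set $\zeta=\eps^{-\beta}A_1(\1_{D_{4\eps}})$. By \eqref{EqBallTwo} and Theorem~\ref{ThMoments}, $\E_\mu\zeta^s\asymp\eps^\gamma$ as $\eps\to0$, for each $s\in I$. Fix $s_1<s_2<s_3$ in $I$. For $0<\delta<R$,
\[\E_\mu\zeta^{s_2}\leqslant\delta^{s_2-s_1}\E_\mu\zeta^{s_1}+R^{s_2}\PP_\mu(\zeta\geqslant\delta)+R^{s_2-s_3}\E_\mu\zeta^{s_3}\,.\]
Taking $\delta$ small and $R$ large, independently of $\eps$, gives $\PP_\mu(\zeta\geqslant\delta)\geqslant c\eps^\gamma$. As $A_1(f)\geqslant4^{-\alpha}\eps^{\beta-\alpha}\zeta$, this proves \eqref{EqTail}.

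Now let $\chi_k=A_k(f)-A_{k-1}(f)$. This sequence is stationary. By the Markov property, its maximal correlation coefficient at lag $k$ is at most $\|P_{k-1}-\mu\|$, which decays exponentially. Let $H$ be the number of $k\leqslant t$ with $\chi_k\geqslant t(\mu f+r)$. Then $\E_\mu H\asymp t^{1-q}$ and $\operatorname{Var}H\leqslant C\E_\mu H$. Since $f\geqslant0$, the probability in the theorem is at least
\[\PP_\mu(H>0)\geqslant\frac{(\E_\mu H)^2}{\E_\mu H^2}\geqslant ct^{1-q}\,.\]

For the upper bound, set $N=\lceil t\rceil$, $\chi_k'=\min(\chi_k,N)$ and $\Sigma=\sum_{k\leqslant N}(\chi_k'-\E_\mu\chi_k')$. For large $t$ the probability in the theorem is at most
\[N\PP_\mu(\chi_1>N)+\PP_\mu(\Sigma\geqslant Nr/2)\,.\]
The first term is $O(N^{1-q})$. For sequences with exponentially decaying maximal correlations, Shao's Rosenthal inequality \cite[Theorem 1.1]{Shao} states that for $\ell\geqslant2$,
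\[\E_\mu|\Sigma|^\ell\leqslant C\big(N\E_\mu[(\chi_1')^2]\big)^{\ell/2}+CN\E_\mu[(\chi_1')^\ell]\,,\]
where $C$ depends only on $\ell$ and on the bound for the correlations. By \eqref{EqTail}, $\E_\mu[(\chi_1')^2]\leqslant CN^{1-\theta}$ for some $\theta>0$, and $\E_\mu[(\chi_1')^\ell]\leqslant CN^{\ell-q}$ for $\ell>q$. The second term is thus $O(N^{-\theta\ell/2}+N^{1-q})$, and we take $\ell$ large.
\end{proof}

The obstruction disappears at the critical exponent itself. The next statement covers $|y|^{-2/3}$, and for $f=0$ it has the form of \cite[Theorem 1]{M}.

\begin{thm}\label{ThBernstein}
Under Assumptions~\ref{AHess} and \ref{AHypo}, let $G(x,v)=f(y)+G_0(x,v)$, and suppose that $M=\|f\|_{3d/2,\infty}+\|G_0\|_\infty$ is finite. For all probability measures $\nu\ll\mu$ and all $t,r>0$,
\[\PP_\nu\Big(\frac1t\int_0^tG(Z_s)\,\dd s-\mu G\geqslant r\Big)\leqslant\frac98\Big\|\frac{\dd\nu}{\dd\mu}\Big\|_2\exp\Big(-\frac{tr^2}{48\tau\operatorname{Var}_\mu(G)+CMr}\Big)\,,\]
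where $C$ depends only on $d,\kappa,\tau$.
\end{thm}

\begin{proof}
Set $m=3d/2$. By \eqref{EqSup}, the Markov property and the velocity flip,
\begin{equation}\label{EqBoth}
\max\big(\|P_t\1_F\|_\infty,\|P_t^*\1_F\|_\infty\big)\leqslant\min\big(1,C|F|t^{-m}\big)\,,\qquad0<t\leqslant\tau\,.
\end{equation}
By \eqref{EqOne}, $\mu|G|\leqslant CM$, so we may assume that $\mu G=0$. Also $G\in L^2(\mu)$, because $m>2$. From now on we only use $m\geqslant3/2$. Write $P_t^Gg(z)=\E_z[g(Z_t)\exp\int_0^tG(Z_s)\dd s]$.

\emph{Short times.} We factorize the perturbation as in Kato's method \cite{Kato}. Suppose first that $f$ is nonnegative and bounded. Let $N=\|f\|_{m,\infty}$ and, for $j\in\mathbb Z$, let $F_j=\{2^j<f\leqslant2^{j+1}\}$ and $\ell_j=2^{-j}N$. Then $|F_j|\leqslant\ell_j^m$. By the Cauchy--Schwarz inequality under $\PP_\mu$ and \eqref{EqBoth},
\[\|\1_{F_j}P_t\1_{F_k}\|\leqslant\|P_t^*\1_{F_j}\|_\infty^{1/2}\|P_t\1_{F_k}\|_\infty^{1/2}\leqslant C\min(1,\ell_j/t)^{3/4}\min(1,\ell_k/t)^{3/4}\,,\]
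where the indicators on the left act by multiplication. If $\ell_j\leqslant\ell_k$, the integral of the right side over $t>0$ is at most $C\ell_j^{3/4}\ell_k^{1/4}$. Therefore
\[\int_0^\tau\|\1_{F_j}f^{1/2}P_tf^{1/2}\1_{F_k}\|\,\dd t\leqslant CN2^{-|j-k|/4}\,.\]
For $\Phi\in\mathcal H=L^2([0,\tau];L^2(\mu))$, define $J\Phi(t)=\int_0^tP_{t-s}f^{1/2}\Phi(s)\,\dd s$. The sets $F_j$ are disjoint, so Young's inequality in time and then in $j$ gives
\[\|f^{1/2}J\Phi\|_{\mathcal H}\leqslant K\|\Phi\|_{\mathcal H}\,,\qquad K=CN\,.\]
Since $(P_t)$ is a contraction semigroup, we have the energy inequality
\[\|J\Phi(t)\|_2^2\leqslant2\int_0^t\langle J\Phi(s),f^{1/2}\Phi(s)\rangle\,\dd s\leqslant2K\|\Phi\|_{\mathcal H}^2\,.\]
(Differentiate when $\Phi$ is $\mathcal C^1$ in time, and conclude by density.) The same holds with $P^*$ in place of $P$. By duality, $t\mapsto f^{1/2}P_tg$ then has norm at most $\sqrt{2K}\|g\|_2$ in $\mathcal H$.

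With $\Phi(t)=f^{1/2}P_t^fg$, Duhamel's formula reads $P_t^fg=P_tg+J\Phi(t)$. Multiplying it by $f^{1/2}$ shows that $\|\Phi\|_{\mathcal H}\leqslant\sqrt{2K}\|g\|_2+K\|\Phi\|_{\mathcal H}$. If $K\leqslant1/2$, the energy inequality now gives
\[\|P_t^f-P_t\|\leqslant4K\,,\qquad t\leqslant\tau\,.\]
By monotone convergence this remains true for unbounded $f\geqslant0$. For general $G$ and $\lambda\geqslant0$, let $Q_t=P_t^{\lambda G}$. Pointwise,
\[|(Q_t-P_t)g|\leqslant\big(e^{\lambda t\|G_0\|_\infty}P_t^{\lambda|f|}-P_t\big)|g|\,.\]
So there is $c_0=c_0(d,\kappa,\tau)>0$ such that $\|Q_t-P_t\|\leqslant1/8$ whenever $t\leqslant\tau$ and $\lambda M\leqslant c_0$.

\emph{Long times.} Differentiating the exponential in each end of the time interval gives
\[Q_t\1-\1=\lambda\int_0^tQ_sG\,\dd s\,,\qquad\mu(Q_tg)-\mu g=\lambda\int_0^t\langle G,Q_sg\rangle\,\dd s\,.\]
Let $\eta=\lambda\tau\|G\|_2$. As $\mu G=0$, the two identities together give $0<\mu(Q_\tau\1)\leqslant1+\eta^2$. Split $L^2(\mu)$ into constants and centred functions. The norms of the four blocks of $Q_\tau$ are bounded by the entries of
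\[\begin{pmatrix}1+\eta^2&2\eta\\2\eta&5/8\end{pmatrix}.\]
This matrix has norm at most $1+12\eta^2$, because $4\eta ab\leqslant\frac{32}3\eta^2a^2+\frac38b^2$. Hence $\|Q_t\|\leqslant\frac98\exp(12\lambda^2\tau\|G\|_2^2\,t)$ for all $t$. The probability to be estimated is at most $e^{-\lambda rt}\|\dd\nu/\dd\mu\|_2\|Q_t\|$, and we choose $\lambda=r/(24\tau\|G\|_2^2+Mr/c_0)$.
\end{proof}

A nonnegative, radial and nonincreasing function is the sum of a weak $L^{3d/2}$ function and a bounded one exactly when it is $O(|y|^{-2/3})$ at the origin. So the following result shows that the condition of Theorem~\ref{ThBernstein} on the size of the level sets cannot be weakened.

\begin{thm}\label{ThConverse}
Under Assumption~\ref{AHess}, let $f\geqslant0$ be radial and nonincreasing, with $\mu f<\infty$ and $\limsup_{y\to0}|y|^{2/3}f(y)=\infty$. Then for every $r>0$,
\begin{equation}\label{EqNoRate}
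\lim_{t\to\infty}\frac1t\log\PP_\mu\Big(\frac1tA_t(f)-\mu f\geqslant r\Big)=0\,.
\end{equation}
\end{thm}

\begin{proof}
For $k\geqslant1$, let $\mathbb Q$ be the law on $[0,T]$ of the stationary Gaussian process with
\[\dd X^i_t=V^i_t\,\dd t\,,\qquad\dd V_t^i=-(k_i^2X_t^i+k_iV_t^i)\,\dd t+\sqrt2\,\dd B_t^i\,,\]
where $k_i=k$ for $i\leqslant d$ and $k_i=1$ otherwise. The variances of $X^i_t$ and $V_t^i$ are $k_i^{-3}$ and $k_i^{-1}$. Under $\mathbb Q$, the difference between this drift and the Langevin drift thus has mean square at most $Ck$. Both drifts are Lipschitz, so by Girsanov's theorem the relative entropy of $\mathbb Q$ with respect to $\PP_\mu$ is at most $C_k+CkT$. Here $C_k<\infty$ comes from the initial laws.

Let $\eps=2\sqrt d\,k^{-3/2}$, so that $\mathbb Q(|Y_s|>\eps)\leqslant1/4$. The event $\Omega=\{A_T(\1_{D_\eps})\geqslant T/2\}$ then satisfies $\mathbb Q(\Omega)\geqslant1/2$. The relative entropy is at least $\mathbb Q(\Omega)\log(1/\PP_\mu(\Omega))-\log2$, and therefore
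\[\PP_\mu\big(A_T(\1_{D_\eps})\geqslant T/2\big)\geqslant c_\eps\exp\big(-CT\eps^{-2/3}\big)\]
for all $T>0$ and $\eps\leqslant1$, with $C$ independent of $\eps$. Let $f_\eps$ be the value of $f$ on the sphere of radius $\eps$. If $f_\eps\geqslant2(\mu f+r)$, we may take $T=2t(\mu f+r)/f_\eps\leqslant t$. The lower limit in \eqref{EqNoRate} is then at least $-2C(\mu f+r)/(\eps^{2/3}f_\eps)$, which can be made arbitrarily close to $0$.
\end{proof}

\section{Some examples}\label{SecExamples}

Consider first a Gaussian chain of $N\geqslant2$ beads $x_1,\dots,x_N\in\R^3$, with
\[U(x)=\frac12|x_1|^2+\frac12\sum_{i<N}|x_{i+1}-x_i|^2\,.\]
Both assumptions hold. The hydrodynamic radius of the chain is defined from the means of the observables $f=1/|x_i-x_j|$, $i\neq j$. After a rotation we may take $y=(x_i-x_j)/\sqrt2$. Theorem~\ref{ThPoly} with $d=3$ and $\alpha=1$ gives
\[\PP_\mu\Big(\frac1tA_t(f)-\mu f\geqslant r\Big)\asymp t^{-9}\,.\]
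For the overdamped diffusion $\dd X_t=-\nabla U(X_t)\dd t+\sqrt2\,\dd B_t$, the same probability is exponentially small, as one expects from \cite{GGW}. Indeed, for $\kappa t\leqslant 1/4$ the proof of \eqref{EqSup} applies with $\varphi(s)=s\sqrt{2/t}$, and gives \eqref{EqBoth} with $m=3/2$. Since $f\in L^2(\mu)$ and $f\1_{D_1}\in L^{3/2}(\R^3)$, the proof of Theorem~\ref{ThBernstein} then applies unchanged.

\bigskip

Our second example is randomized Hamiltonian Monte Carlo. This process follows the flow $\dot x=v$, $\dot v=-\nabla U(x)$, and its velocity is redrawn from the standard Gaussian law at rate one. It has the same invariant measure $\mu$. Under Assumption~\ref{AHess} and a Poincar\'e inequality it satisfies the hypothesis of \cite{M}; see \cite{DMS,BRB}. The next result shows that, under that hypothesis alone, no integrability condition can replace boundedness.

\begin{prop}\label{PropHMC}
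Under Assumption~\ref{AHess}, suppose that $n=d$ and $\nabla U(0)=0$. For randomized Hamiltonian Monte Carlo, \eqref{EqNoRate} holds for every $r>0$ and every $f\geqslant0$ with $\mu f<\infty$ and $\lim_{y\to0}f(y)=\infty$. Moreover, the equivalence of Theorem~\ref{ThMoments} holds for all $p\in[1,\infty)$, with $q_*(p)$ replaced by $2p$ when $p\geqslant(d+1)/2$.
\end{prop}

\begin{proof}
Before the first refreshment, $|Z_s|\leqslant e^{\kappa s}|Z_0|$. So for $\eps\leqslant1$ and $T>0$,
\[\PP_\mu(X_s\in D_\eps\text{ for all }s\leqslant T)\geqslant c\,\eps^{2d}e^{-(1+2d\kappa)T}\,.\]
Take $T=t(\mu f+r)/\inf_{D_\eps\setminus\{0\}}f$, let $t\to\infty$ and then $\eps\to0$. This proves \eqref{EqNoRate}. Taking $T=t$ instead gives $\E_\mu[A_t(\1_{D_\eps})^q]\geqslant c\eps^{2d}$, so that $q\leqslant2p$ is necessary. Lemma~\ref{LemBall} also holds, with the Brownian event replaced by the absence of refreshment before time $a$. It gives the remaining necessary conditions.

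For sufficiency we check \eqref{EqTwo}. Condition on $X_0$ and on the refreshment times in $[0,t]$, say $N$ of them. The longest flight has duration $s\geqslant t/(N+1)$. Condition also on the initial velocities of the other flights. The computation leading to \eqref{EqExpand} applies to each flight, with the kernel $s-u$ in place of $1-e^{u-s}$. It shows that the end point of the longest flight, as a function of its initial velocity, multiplies distances by at least $2s/3$. It also shows, with $\varphi=1$, that a later flight of duration $s'$ multiplies distances between positions by at least $1-\frac23\kappa s'^2$. The product of the latter factors is at least $2/3$. So the conditional density of $X_t$ is at most $C(N+1)^dt^{-d}$, and averaging over $N$ gives \eqref{EqTwo}.

Hence \eqref{EqR1} and \eqref{EqR2} hold. Since $A\leqslant1$, \eqref{EqR2} gives $\E_\mu A^q\leqslant C|F|^2$ for $q>d+1$. We interpolate as before, with this bound in place of \eqref{EqR3}.
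\end{proof}

\bigskip

Finally, one may hope that some other kinetic sampler recovers the exponent $d/2$ of reversible diffusions. The regularity of the paths rules this out.

\begin{prop}\label{PropAll}
Let $(Y_s)_{s\in[0,1]}$ be any process in $\R^d$ of the form $Y_s=Y_0+\int_0^sW_u\,\dd u$, with $W$ almost surely integrable.
\begin{enumerate}
\item If $1\leqslant p<d$ and $q>(d-1)p/(d-p)$, then $\E[A_1(f)^q]=\infty$ for some nonnegative $f\in L^p(\R^d)$.
\item If $\E|W_s-W_0|\leqslant C\sqrt s$ for all $s$, then the same conclusion holds for every $p\in[1,(3d-1)/2)$ and all large enough $q$.
\end{enumerate}
\end{prop}

For a stationary Markov process with generator $L$, the condition in the second item holds whenever the velocity $w$ belongs to the $L^2$ domain of $L$. Indeed, $\E|W_s-W_0|^2=2\langle w,w-P_sw\rangle\leqslant2s\|w\|_2\|Lw\|_2$. Thus, for $p<(d+1)/2$, the Langevin diffusion has as many moments as any kinetic process can have. Among processes satisfying the second condition, its critical exponent can be lowered by at most $1/2$.

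\begin{proof}
As in Theorem~\ref{ThMoments}, it suffices to find sets $F$ for which $|F|^{-q/p}\E[A_1(\1_F)^q]$ is arbitrarily large.

For the first item, choose $R$ such that, with probability at least $1/2$, the path stays in $D_R$ and has length at most $R$. Cover $D_R$ by $C\eps^{-d}$ disjoint cubes from a grid of mesh $\eps$. Such a path meets at most $C/\eps$ of them, and their occupation times add up to $1$. By H\"older's inequality, the $q$-th powers of these times add up to at least $c\eps^{q-1}$. So one cube $F$ satisfies $\E[A_1(\1_F)^q]\geqslant c\eps^{d-1+q}$, and by assumption $d-1+q<dq/p$.

For the second item, choose $R$ such that for each $a\in(0,1]$ the event
\[|Y_0|\leqslant R\,,\qquad|W_0|\leqslant R\,,\qquad\sup_{s\leqslant a}|Y_s-Y_0-sW_0|\leqslant Ra^{3/2}\]
has probability at least $1/2$. Cover $D_R\times D_R$ by $Ca^{-2d}$ products of a ball of radius $a^{3/2}$ and a ball of radius $a^{1/2}$. For one of them, with centre $(y,w)$, the event occurs and $(Y_0,W_0)$ lies in the product with probability at least $ca^{2d}$. In that case $Y$ stays during $[0,a]$ in the set $F$ of points within $(R+2)a^{3/2}$ of the segment $[y,y+aw]$. Since $|F|\leqslant Ca^{(3d-1)/2}$,
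\[|F|^{-q/p}\,\E[A_1(\1_F)^q]\geqslant c\,a^{2d+q-q(3d-1)/(2p)}\,.\]
The exponent is negative for large $q$, and we let $a\to0$.
\end{proof}

\end{document}
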